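# SMOOTHED CONDITION BOUNDS FOR SEMIDEFINITE PROGRAMMING AND THE SMOOTHING NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fast convergence of smoothing Newton methods for semidefinite programming (SDP) rests on a nonsingularity assumption. We make it quantitative for an arbitrary SDP perturbed by Gaussian noise of size $\sigma$, whenever the perturbed problem has a solution of norm at most $R$. If only the objective and the right-hand side are perturbed, the inverse Newton matrix and the reciprocal of the complementarity gap are polynomially bounded with high probability. Hence the predictor–corrector method of Wu and Chen has smoothed polynomial complexity, under their starting condition or after a standard regularization. If the constraint matrices are also perturbed and the dimension is large, the inverse is bounded independently of the dimension, unless the optimal rank is near an end of the Pataki range. For standard SDP this exception disappears when the number of constraints is at most a fixed fraction of $n(n+1)/2$ and order $n^2$ of the unperturbed constraints are redundant. In the dimension-free cases the perturbed problem is solved to accuracy $\varepsilon$ in time proportional to its size times $\log(1/\varepsilon)$.

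2020 *Mathematics subject classification*: primary 90C22; secondary 90C33, 68Q87.

*Keywords and phrases*: semidefinite programming, smoothing Newton method, smoothed analysis, condition number, error bound.

## 1. Introduction

This paper concerns the semidefinite programming (SDP) problem

$$(P)\qquad \min\ C\bullet X\quad\text{such that}\quad A_i\bullet X\ge b_i,\ \ i=1,\dots,m,\quad X\succeq0,$$

together with its dual

$$(D)\qquad \max\ b^Ty\quad\text{such that}\quad \sum_{i=1}^m y_iA_i\preceq C,\quad y\ge0,$$

where $C,A_i,X$ lie in the space $S^n$ of symmetric matrices. We call this the *inequality form*. In the *standard form*, $A_i\bullet X=b_i$ and $y$ is free. We put $N=n(n+1)/2$ and $d=N+m$.

The relevant earlier work falls into three groups. The first consists of the smoothing Newton methods of Chen and Tseng [12], Kanzow and Nagel [17], and Wu and Chen [26]. These methods converge globally, and they converge superlinearly under nonsingularity assumptions at the solution. The analysis gives no polynomial iteration bound, and it leaves the norm of the inverse Jacobian uncontrolled. Dai, Diao, Liu and Zhang [13] recently obtained a worst-case polynomial bound for a different, path-following smoothing method.

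The second group studies the nonsingularity assumption itself. It is tied to primal and dual nondegeneracy [11]. Nondegeneracy and strict complementarity hold for almost all data [3], and they confine the optimal rank to the Pataki range [3, 18]. These statements are qualitative.

The third group is probabilistic. Spielman and Teng [22] introduced smoothed analysis, in which an arbitrary instance is slightly perturbed at random. Smoothed condition bounds are known for linear programming [15, 23] and matrix games [6]. For SDP there are results on feasibility [4, 25], on low-rank penalty formulations [8], and on the rank and stability of random programs [5, 27]. We know of no smoothed bound for the Jacobian of the optimality conditions of an arbitrary SDP.

We prove such bounds. Let the noise have size $\sigma$, and suppose that the perturbed problem has a solution of norm at most $R$.

* If only $b$ and $C$ are perturbed, then the inverse Jacobian and the reciprocal of the complementarity gap are polynomially bounded with high probability (Theorem 6).
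* With probability $1-p$, the method of [26] then stops after $\mathrm{poly}(d,R,1/\sigma,1/p)+\log_2\log_2(1/\varepsilon)$ iterations, if its starting parameters are polynomially bounded. This needs the starting condition of [26] or a Tikhonov term (Theorem 14).
* If the $A_i$ are perturbed too and $d$ is large, then the inverse Jacobian and the error bound constant are at most $\mathrm{poly}(R/(\sigma\delta))$, *independently of the dimension*, provided that the rank inequalities hold with $\delta d$ to spare (Theorem 10).
* In the standard form no rank hypothesis is needed if $m\le N-\delta d$ and $\delta d$ of the unperturbed constraints are redundant (Theorem 11). For instance, they may be vacuous equations $0=0$, with the other constraints arbitrary.

In the last two cases the problem can be solved in time linear in its size (Theorem 15). The dimension-free statements concern the condition number and a splitting method, not the number of Newton iterations. The exponents are not optimized.

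The proofs use two tools. One is a determinant inequality (Lemma 5), in the spirit of the area estimates for monotone maps in [2]. The other shows that the solution is almost independent of the noise in the constraints (Theorem 7). It conditions on the solution in the manner of the Kac–Rice formula, as was done for a different problem in [10]. Our treatment of nearby faces is modelled on the treatment of nearby supports in [7].

We use the following notation. For vectors and matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_1$ is the $\ell_1$ or nuclear norm. The spectral norm of a matrix is $\|\cdot\|_2$. For linear maps between these spaces, $\|\cdot\|$ is the operator norm. We write $AX=(A_i\bullet X)_i$ and $L_Y[U]=YU+UY$. A standard Gaussian vector or map has independent $N(0,1)$ entries in orthonormal bases. The letters $c$ and $c_0$ denote large and small positive absolute constants, which may change from line to line.

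## 2. Reformulation of the optimality conditions and the perturbation models

Let $\mathcal E=S^n\times\mathbb R^m$, a space of dimension $d$, identified with the block diagonal matrices of order $n+m$ as in [26]. Let $\mathcal K=S^n_+\times\mathbb R^m_+$ in the inequality form and $\mathcal K=S^n_+\times\mathbb R^m$ in the standard form. For $W=(X,y)$ put

$$MW=(-A^*y,\,AX),\qquad q=(C,-b),\qquad G(W)=MW+q.$$

The map $M$ is skew-adjoint and $\|M\|=\|A\|$. The optimality conditions say that $W\in\mathcal K$, $D=G(W)\in\mathcal K^*$ and $\langle W,D\rangle=0$.

Let $\Pi$ be the projection onto $\mathcal K$. The complementary pairs are exactly $(W,D)=(\Pi z,\Pi z-z)$ with $z\in\mathcal E$. So the optimality conditions become $F(z)=0$, where $F$ is the normal map [21]

$$F(z)=F_0(z)+q,\qquad F_0(z)=z-\Pi z+M\Pi z. \tag{1}$$

By a *solution* we mean a zero $z^*=W^*-D^*$ of $F$. Note that $\|z^*\|^2=\|W^*\|^2+\|D^*\|^2$.

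**LEMMA 1.** (i) *The map $\Phi=(I+M)^{-1}F$ satisfies*

$$\langle\Phi(z)-\Phi(z'),z-z'\rangle\ge\|\Phi(z)-\Phi(z')\|^2, \tag{2}$$

*and every fibre of $F$ is convex.*

(ii) *Suppose that $\|z-z'\|\le K\|F(z)-F(z')\|$ on the ball of radius $\varrho$ about a solution $z^*$. Then $\min\{\|z-z^*\|,\varrho\}\le K\|F(z)\|$ for all $z\in\mathcal E$.*

PROOF. (i) This is standard [16]. Up to an additive constant, $2\Phi-I=-(I+M)^{-1}(I-M)(2\Pi-I)$. This map is nonexpansive, which is equivalent to (2). Each fibre is the fixed point set of a nonexpansive map $I-\Phi+\text{const}$, so it is convex.

(ii) By invariance of domain, $F$ maps the open ball onto an open set, whose boundary has distance at least $\varrho/K$ from $0$. So if $\|F(z)\|<\varrho/K$, the fibre through $z$ has an isolated point in the ball. By convexity that point is $z$. □

The *eigenvalues* of $z=(Z,\zeta)$ are those of $Z$ together with, in the inequality form, the entries of $\zeta$. If none is zero, then $\Pi$ is smooth near $z$ and

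$$\nabla F(z)=I-P+MP,\qquad P=\nabla\Pi(z),\qquad 0\preceq P\preceq I.$$

Let $Zu_i=\lambda_iu_i$ with $u_i$ orthonormal. On $S^n$, the map $P$ has eigenvectors $u_iu_j^T+u_ju_i^T$ and eigenvalues $(\lambda_i^++\lambda_j^+)/(|\lambda_i|+|\lambda_j|)$. On $\mathbb R^m$ it projects onto the coordinates with $\zeta_i>0$, or is the identity in the standard form.

**DEFINITION 2.** A point $z$ is *regular* if it has no zero eigenvalue and $\nabla F(z)$ is invertible. For a regular solution $z^*$, the *condition number* is $\kappa=\|\nabla F(z^*)^{-1}\|$, and the *complementarity gap* $\gamma$ is the least modulus of an eigenvalue of $z^*$.

The number $\kappa$ controls the Jacobian used in [26]. That paper applies Newton's method to $(\phi(W,D,\mu),\,G(W)-D,\,\mu)$, where

$$\phi(W,D,\mu)=W+D-(W^2+D^2+2\mu^2I)^{1/2}$$

is the smoothed Fischer–Burmeister function. At a regular solution of the inequality form, with $\mu=0$, the function $\phi$ is smooth and $\nabla\phi\,(U,V,\tau)=(I-P)U+PV$. Moreover,

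$$(I-P+PM)^{-1}=I+P\,\nabla F(z^*)^{-1}(I-M). \tag{3}$$

So if $\|A\|\le1$, the Jacobian in [26, Theorem 10] has an inverse of norm at most $3+4\kappa$.

The next lemma is a form of the genericity theorem of [3].

**LEMMA 3.** *Fix $A$, and let $q$ have a density $f$. Almost surely there is at most one solution $z^*$, and it is regular. On the event that it exists, it has the density $f(-F_0(z))\,|\det\nabla F(z)|$.*

PROOF. By the area formula, the Lipschitz map $F_0$ sends the nonregular points to a null set. A regular point is isolated in its fibre, so by Lemma 1(i) it is the whole fibre. Now change variables. □

**DEFINITION 4.** Let $\bar q$ be arbitrary, and let $g$ and $\Gamma$ be independent and standard Gaussian.

* In *Model I*, $A$ is arbitrary with $\|A\|\le1$, and $q=\bar q+\sigma g/\sqrt d$ with $0<\sigma\le1$.
* In *Model II*, $q$ is as before and $A=\bar A+\sigma\Gamma/\sqrt d$, where $\bar A$ is arbitrary with $\|\bar A\|\le1/2$, and $\sigma\le1/4$.

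Both perturbations have norm of order $\sigma$. In Model II, $\|A\|\le1$ outside an event of probability $e^{-d/6}$ [14, Theorem II.13]. When $\|A\|\le1$, results for Model I apply conditionally on $A$.

Throughout, $R\ge1$, and $\Omega_R$ is the event that a solution with $\|z^*\|\le R$ exists.

## 3. Invertibility of the gradient and the complementarity gap

In this section we work in Model I. Let $f$ be the density of $q$. For $a>0$, let $f_a$ be the Gaussian density with the same mean and $1+a/\sigma$ times the covariance. Then

$$f(x)\le e^{ad/\sigma}f_a(x+v)\qquad\text{whenever }\|v\|\le a. \tag{4}$$

To see this, put $t=a/\sigma$ and standardize, so that $x$ becomes $g$ and $v$ becomes $v'$ with $\|v'\|^2\le t^2d$. Then use $\|g+v'\|^2/(1+t)\le\|g\|^2+\|v'\|^2/t$ and $(1+t)^{d/2}\le e^{td/2}$.

**LEMMA 5.** *Let $V:\mathcal E\to\mathcal E$ be monotone and Lipschitz. Then*

$$\mathbb E\Big[\,\big|\det\big(I+\nabla\Phi(z^*)^{-1}\nabla V(z^*)\big)\big|\ ;\ z^*\text{ exists and }\|V(z^*)\|\le a\Big]\le e^{2ad/\sigma}.$$

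PROOF. Put $\Psi=F_0+(I+M)V$. If $\Psi(z)=\Psi(z')$, then $\Phi(z)-\Phi(z')=V(z')-V(z)$. Monotonicity and (2) give $\Phi(z)=\Phi(z')$. Hence $\Psi$ is injective on the regular points.

Integrate over the regular points with $\|V(z)\|\le a$. By Lemma 3 and (4), the expectation is

$$\int f(-F_0)\,|\det\nabla\Psi|\,dz\le e^{2ad/\sigma}\int f_{2a}(-\Psi)\,|\det\nabla\Psi|\,dz.$$

The last integral is at most $1$ by the area formula. □

Given $\tau>0$, let $\ell$ be the number of eigenvalues of $Z^*$ of modulus less than $\tau/\sqrt n$. Let $\ell'$ be the number of entries of $\zeta^*$ of modulus less than $\tau/\sqrt d$, with $\ell'=0$ in the standard form. Parts (iii) and (iv) below are analogues, for solutions of SDPs, of estimates for Gaussian matrices in [1].

**THEOREM 6.** *In Model I, for either form and any $0<\theta\le1$, the following hold.*

(i) $\mathbb E[\kappa;\Omega_R]\le6Rd/\sigma$.

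(ii) *The probability that $\Omega_R$ occurs and $\nabla F(z^*)$ has at least $\theta d$ singular values not exceeding $\theta\sigma/(15R)$ is at most $e^{-\theta d}$.*

(iii) *For $\tau>0$, the probability that $z^*$ exists and $\gamma<\tau$ is at most $6\tau d\sqrt{n+m}/\sigma$.*

(iv) *For $\tau=\theta\sigma/25$, the probability that $z^*$ exists and $\ell(\ell+1)/2+\ell'\ge\theta d$ is at most $e^{-\theta d}$.*

PROOF. Let $B=\nabla\Phi(z^*)^{-1}=\nabla F(z^*)^{-1}(I+M)$. By (2), $\langle Bx,x\rangle\ge\|x\|^2$, and so $\|(I+tB)x\|^2\ge\|x\|^2+t^2\|Bx\|^2$ for $t>0$. The singular values of $I+M$ are at least $1$. Therefore

$$\det(I+tB)\ge\prod_i\max\{1,t/s_i\},$$

where $s_i$ are the singular values of $\nabla F(z^*)$.

Apply Lemma 5 to $V(z)=tz$ with $a=tR$. The choice $t=\sigma/(2Rd)$ gives $t\,\mathbb E[\kappa;\Omega_R]\le e$, which proves (i). For $t=\theta\sigma/(2R)$ the expectation is at most $e^{\theta d}$, while the determinant is at least $7.5^{\theta d}\ge e^{2\theta d}$ on the event in (ii). Markov's inequality proves (ii).

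Next let $\chi(x)=\max\{-1,\min\{x,1\}\}$ act on eigenvalues, and take

$$V(z)=t\chi(z/\tau)\qquad\text{or}\qquad V(z)=t\bigg(\frac{\chi(\sqrt n\,Z/\tau)}{\sqrt n},\ \frac{\chi(\sqrt d\,\zeta/\tau)}{\sqrt d}\bigg).$$

In the standard form, replace the vector block of $V$ by zero. Both maps are gradients of convex functions, so $Q=\nabla V(z^*)\succeq0$. The determinant of a matrix with positive definite symmetric part is at least the determinant of that part. Hence

$$\det(I+BQ)=\det(I+Q^{1/2}BQ^{1/2})\ge\det(I+Q).$$

For the first map, $\|V\|\le t\sqrt{n+m}$, and $\det(I+Q)\ge t/\tau$ when $\gamma<\tau$. Taking $t=\sigma/(2d\sqrt{n+m})$ proves (iii).

For the second map, $\|V\|\le\sqrt2\,t$, and $Q$ has the eigenvalue $t/\tau$ at least $\ell(\ell+1)/2+\ell'$ times. Take $t=\theta\sigma/3$. Then the expectation is at most $e^{\theta d}$ and $1+t/\tau>e^2$, which proves (iv). □

## 4. Bounds that are independent of the dimension

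In this section we work in Model II. The condition number depends on how $A$ acts on subspaces determined by $z^*$, and $z^*$ depends on $A$. The next theorem removes this dependence at a subexponential cost.

**THEOREM 7.** *For each $z$ with $\|z\|\le R$ there is a Gaussian law $\mathbb P_z$ for $A$ under which:*

(a) *$A$ is distributed as $B+\sigma\Gamma/(2R\sqrt d)$, with $B$ independent of $\Gamma$;*

(b) *$A$ can be coupled to differ from $\bar A+\sigma\Gamma/\sqrt d$ by a map of rank at most two.*

*For every Borel set $\mathcal B$ of pairs $(z,A)$, these laws satisfy*

$$\mathbb P\big(\Omega_R,\ (z^*,A)\in\mathcal B\big)\le e^{3(Rd)^{2/3}}\sup_{\|z\|\le R}\mathbb P_z\big((z,A)\in\mathcal B\big)^{1/2}. \tag{5}$$

PROOF. Put $t=\sigma(Rd)^{-1/3}$ and $F_t=F_0+t\Pi$. Since $\Pi$ satisfies (2), we have

$$\langle F_t(z)-F_t(z'),\Pi z-\Pi z'\rangle\ge t\|\Pi z-\Pi z'\|^2.$$

It follows that $F_t$ is injective. Its Jacobian determinant is

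$$\Delta_t=\det B_t,\qquad B_t=I-P+tP+P^{1/2}MP^{1/2}.$$

The symmetric part of $B_t$ is at least $tI$. This has two consequences. First, $\partial_t\log\Delta_t=\operatorname{tr}(B_t^{-1}P)\ge0$, so $0\le\Delta_0\le\Delta_t$. Second, $\|B_t^{-1}\|\le1/t$, so for fixed $z$ the function $\log\Delta_t$ is $\sqrt{2d}/t$-Lipschitz in the entries of $A$.

Let $\pi$ be the density of $A$. By Lemma 3 and (4), the left side of (5) is at most

$$e^{tRd/\sigma}\int_{\|z\|\le R}\int 1_{\mathcal B}\;\Delta_t\;\pi(A)\,f_{tR}(-F_t(z))\,dA\,dz. \tag{6}$$

Without the factor $1_{\mathcal B}$ the double integral is at most $1$, because $F_t$ is injective.

Define $\mathbb P_z$ to have density proportional to $\pi(A)f_{tR}(-F_t(z))$. The second factor depends on $A$ only through $M\Pi z=(-A^*y,AX)$, which is a linear function of the entries of $A$ with norm at most $R$. Thus $\mathbb P_z$ is Gaussian, with covariance between $\sigma^2I/(d(1+R^2))$ and $\sigma^2I/d$. This gives (a). The compression of $A$ to a map $X^\perp\to y^\perp$ keeps its original law, which gives (b).

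Gaussian concentration [9, Theorem 5.5] and Jensen's inequality yield

$$(\mathbb E_z\Delta_t^2)^{1/2}\le e^{2\sigma^2/t^2}\,\mathbb E_z\Delta_t.$$

By the Cauchy–Schwarz inequality, $\mathbb E_z[1_{\mathcal B}\Delta_t]\le e^{2\sigma^2/t^2}\,\mathbb P_z((z,A)\in\mathcal B)^{1/2}\,\mathbb E_z\Delta_t$. Insert this in (6), and note that $tRd/\sigma+2\sigma^2/t^2=3(Rd)^{2/3}$. □

We need two known facts about a standard Gaussian $k\times p$ matrix $\Gamma$ with $k\ge p$.

(G1) For every fixed $B$ and $t>0$, $\mathbb P\big(s_{\min}(B+\Gamma)\le\sqrt k-\sqrt p-t\big)\le e^{-t^2/2}$.

(G2) If $k=p$ and $i\le k/2$, then $\Gamma$ has at least $i$ singular values below $ci/\sqrt k$, with probability at least $1-ce^{-c_0i^2}$.

For $B=0$, (G1) is [14, Theorem II.13]. The general case follows because $s_{\min}(B+\Gamma)$ is stochastically larger than $s_{\min}(\Gamma)$. This comparison is the known-covariance limit of the theorem of Perlman and Olkin [19] that multivariate tests with acceptance regions monotone in the characteristic roots are unbiased. Fact (G2) is due to Szarek [24].

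**LEMMA 8.** *Let the law of $A$ have property* (a). *Let $E_1\subset S^n$ and $E_2\subset\mathbb R^m$ be fixed subspaces whose dimensions differ by at least $\theta d$. With probability at least $1-e^{-\theta^2d/32}$, the compression of $A$ to a map $E_1\to E_2$ has smallest singular value at least $\theta\sigma/(8R)$.*

PROOF. Condition on $B$ and apply (G1), with $\sqrt k-\sqrt p\ge\theta\sqrt d/2$ and $t=\theta\sqrt d/4$. □

For $0<\delta\le1$ put

$$\Lambda=\frac{R}{\sigma\delta^2},\qquad s=\frac{\delta\sigma}{16R},\qquad \eta=c_0\delta^2s^2,$$

$$\mathcal T=\big\{(X,y)\in\mathcal E:\ \|(X,y)\|\le1,\ \|X\|_1\le\eta\sqrt n,\ \|y\|_1\le\eta\sqrt d\big\}.$$

Thus $\Lambda\ge4$, and $\eta$ is a constant multiple of $\Lambda^{-2}$.

**LEMMA 9.** *Let the law of $A$ have property* (a), *and let $\delta d\ge12$. Let $\mathcal U=\mathcal U_1\times\mathcal U_2$ and $\mathcal V=\mathcal V_1\times\mathcal V_2$ be fixed subspaces of $S^n\times\mathbb R^m$ with*

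$$\dim\mathcal U_1+\dim\mathcal V_2\le m-\tfrac23\delta d,\qquad \dim\mathcal U_2+\dim\mathcal V_1\le N-\tfrac23\delta d. \tag{7}$$

*With probability at least $1-2e^{-\delta^2d/256}$, either $\|A\|>1$ or*

$$\|Mw-v\|>s/10\quad\text{for all }w\in\mathcal U+\mathcal T,\ v\in\mathcal V+\mathcal T\text{ with }\|w-v\|=1. \tag{8}$$

PROOF. Let $(g_1,g_2)$ be standard Gaussian in $\mathcal E$. On $\mathcal T$ we have $g_1\bullet X\le\eta\sqrt n\|g_1\|_2$, and $\mathbb E\|g_1\|_2\le\sqrt{2n}$. Splitting the entries of $g_2$ at the level $\eta^{-1/2}$ gives $\mathbb E\sup_{\mathcal T}g_2^Ty\le\sqrt{\eta d}+\sqrt{3\eta m}$. So $\mathcal T$ has Gaussian width at most $5\sqrt{\eta d}$.

By Sudakov's inequality [9, Chapter 13], $\mathcal T$ has an $(s/20)$-net with at most $e^{c\eta d/s^2}$ points. This number is at most $e^{\delta^2d/512}$ if the constant in $\eta$ is small.

For each pair of net points, enlarge $\mathcal U_1,\mathcal U_2$ by the two components of the first, and $\mathcal V_1,\mathcal V_2$ by those of the second. Call the results $\mathcal U'$ and $\mathcal V'$. Apply Lemma 8 with $\theta=\delta/2$ to the pairs $(\mathcal U_1',\mathcal V_2'^\perp)$ and $(\mathcal V_1'^\perp,\mathcal U_2')$. By a union bound, with the stated probability,

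$$\|Mw'-v'\|\ge s\|w'\|\qquad(w'\in\mathcal U',\ v'\in\mathcal V')$$

holds for all pairs of net points.

Suppose now that $\|A\|\le1$ and that $w,v$ violate (8). Then $1\le2\|w\|+s/10$, so $\|w\|\ge0.45$. Replacing their components in $\mathcal T$ by net points gives $\|w'\|\ge0.4$ and $\|Mw'-v'\|\le s/5$, a contradiction. □

Let $r$ be the rank of $X^*$, and let $k$ be the number of constraints with $A_i\bullet X^*=b_i$. We say that $z^*$ has *margin* $\delta$ if

$$\frac{r(r+1)}2+\delta d\ \le\ k\ \le\ N-\frac{(n-r)(n-r+1)}2-\delta d. \tag{9}$$

With $\delta=0$ these inequalities define the Pataki range, and they hold at every regular solution [3, 18]. They are the dimension counts without which $\nabla F(z^*)$ is singular. A little room in them turns out to be enough for a dimension-free bound.

**THEOREM 10.** *In Model II, for either form, let $d\ge cR^2\delta^{-6}$. With probability at least $1-3e^{-c_0\delta^2d}$ the following holds. If there is a solution with $\|z^*\|\le R$ and margin $\delta$, then*

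$$\kappa\le c\Lambda^5\qquad\text{and}\qquad\min\{\|z-z^*\|,R\}\le c\Lambda^8\|F(z)\|\quad\text{for all }z\in\mathcal E.$$

PROOF. Apply Theorem 6(iv) with $\theta=\delta^2/64$, so that $\tau=R/(1600\Lambda)$. Outside the exceptional event, $\ell\le\sqrt{2\theta d}$ and $\ell'\le\theta d$. Since $n\le\sqrt{2d}$, we get $\ell n+\ell'\le\delta d/3$.

Let $Q_+$ and $Q_-$ be the spectral projectors of $Z^*$ for the eigenvalues $\ge\tau/\sqrt n$ and $\le-\tau/\sqrt n$. Put

$$\mathcal U_1=\{X:Q_-X=0\},\qquad \mathcal U_2=\{y:y_i=0\text{ if }\zeta_i^*\le-\tau/\sqrt d\},$$

$$\mathcal V_1=\{S:Q_+S=0\},\qquad \mathcal V_2=\{y:y_i=0\text{ if }\zeta_i^*\ge\tau/\sqrt d\}.$$

In the standard form take $\mathcal U_2=\mathbb R^m$ and $\mathcal V_2=\{0\}$. We have $\dim\mathcal U_1\le r(r+1)/2+\ell n$ and $\dim\mathcal V_2\le m-k+\ell'$, with the corresponding bounds for $\mathcal V_1$ and $\mathcal U_2$. So (9) implies (7).

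These subspaces are functions of $z^*$ alone. Lemma 9 and Theorem 7 therefore allow us to assume that $\|A\|\le1$ and that (8) holds. The condition on $d$ absorbs the factor $e^{3(Rd)^{2/3}}$.

Put $\varrho=\eta\tau/8$ and $K=64R/(\eta^2\tau)$. Let $z\ne z'$ lie within $\varrho$ of $z^*$, write $h=\|z-z'\|$, and suppose that $\|F(z)-F(z')\|\le h/K$. We derive a contradiction.

Let $(W,D)$ and $(W',D')$ be the corresponding complementary pairs, with matrix blocks $(X,S)$ and $(X',S')$, and let $\Delta$ denote differences. Then $\|\Delta W\|,\|\Delta D\|\le h$ and $F(z)-F(z')=M\Delta W-\Delta D$. As $M$ is skew-adjoint,

$$X'\bullet S+X\bullet S'\le-\langle\Delta W,\Delta D\rangle\le h^2/K.$$

Let $Q$ be the spectral projector of $S$ for the eigenvalues $\ge\tau/(2\sqrt n)$. Then $QX=0$ and $\operatorname{tr}X'\le2R\sqrt n$. Hence

$$\|Q\Delta X\|_1=\|QX'\|_1\le(\operatorname{tr}QX')^{1/2}(\operatorname{tr}X')^{1/2}\le2h\sqrt{\frac{nR}{K\tau}}=\frac{\eta h\sqrt n}4.$$

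Writing $S^*-S$ in the eigenbases of $S^*$ and $S$ shows that $\|Q_-(I-Q)\|\le2\sqrt n\,\varrho/\tau=\eta\sqrt n/4$. Thus

$$\|Q_-\Delta X\|_1\le\|Q\Delta X\|_1+\|Q_-(I-Q)\|\,\|\Delta X\|\le\eta h\sqrt n/2.$$

The component of $\Delta X$ orthogonal to $\mathcal U_1$ is $Q_-\Delta X+(I-Q_-)\Delta XQ_-$. It therefore has nuclear norm at most $\eta h\sqrt n$.

The component of $\Delta y$ orthogonal to $\mathcal U_2$ is supported where $\zeta$ or $\zeta'$ differs from $\zeta^*$ by at least $\tau/\sqrt d$. There are at most $2\varrho^2d/\tau^2\le\eta^2d$ such coordinates, so its $\ell_1$ norm is at most $\eta h\sqrt d$.

We conclude that $\Delta W/h\in\mathcal U+\mathcal T$, and by symmetry $\Delta D/h\in\mathcal V+\mathcal T$. Since $\|\Delta W-\Delta D\|=h$ and $1/K\le s/10$, this contradicts (8).

So $\|z-z'\|\le K\|F(z)-F(z')\|$ on the ball, and in particular $\kappa\le K\le c\Lambda^5$. Lemma 1(ii) and $1\le R/\varrho\le c\Lambda^3$ give the error bound. □

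We next give a condition on the unperturbed constraints under which the margin is automatic. The proof uses the curvature of the semidefinite cone.

**THEOREM 11.** *In Model II, for the standard form, suppose that*

$$\operatorname{rank}\bar A+\delta d\le m\le N-\delta d\qquad\text{and}\qquad d\ge\Lambda^c.$$

*With probability at least $1-e^{-d/\Lambda^c}$ the following holds. If there is a solution with $\|z^*\|\le R$, then*

$$\kappa\le\Lambda^c\qquad\text{and}\qquad\min\{\|z-z^*\|,R\}\le\Lambda^c\|F(z)\|\quad\text{for all }z\in\mathcal E.$$

PROOF. By Theorem 10, it suffices to show that $z^*$ has margin $\theta$, where $\theta\le\delta^2/128$ is a negative power of $\Lambda$ chosen at the end. Put $j=\lceil\theta d\rceil\le2\theta d$ and $J=\nabla F(z^*)$. We may assume that $\|A\|\le1$.

Inside $S^n$, let $\mathcal F$ be the kernel of $I-P$ and $\mathcal R$ the range of $P$. Inequalities (9) with zero margin say that $\dim\mathcal F\le m\le\dim\mathcal R$. Suppose that the margin $\theta$ fails. Then

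$$m-\dim\mathcal F\le j\qquad\text{or}\qquad\dim\mathcal R-m\le j. \tag{10}$$

We show that $J$ then has too many small singular values.

*A curved subspace.* We have $rn\ge\dim\mathcal R\ge\delta d$ and $(n-r)n\ge N-\dim\mathcal F\ge\delta d$. So $r$ and $n-r$ are at least $\delta n/2$.

Apply Theorem 6(iv) with parameter $\delta^2/256$, so that $\tau=\delta^2\sigma/6400$. As $d\le2n^2$, we may assume that at most $\delta n/8$ eigenvalues of $Z^*$ have modulus below $\tau/\sqrt n$. At most $\delta n/8$ have modulus above $R\sqrt{8/(\delta n)}$. This leaves at least $\delta n/4$ eigenvalues of each sign. The pairs of opposite sign among them span a $P$-invariant subspace $\mathcal C\subset\mathcal R\ominus\mathcal F$ with

$$\dim\mathcal C\ge\delta^2d/32,\qquad P(I-P)\succeq aI\text{ on }\mathcal C,\qquad a=\Lambda^{-c}.$$

*Two events.* Choose an $m$-dimensional space $E$ with $\mathcal F\subset E\subset\mathcal R$, as a function of $z^*$. Put $\xi=c\theta/\sqrt\delta$ and $s_1=1/(512\Lambda)$. We claim that we may assume the following.

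(E1) The restriction $A|_E$ has at least $2j$ singular values below $\xi$.

(E2) The restriction of $A$ to $\mathcal F\oplus\mathcal C$ in the first case of (10), or to $\mathcal R\ominus\mathcal C$ in the second, has smallest singular value at least $s_1$.

By Theorem 7, it is enough to bound the failure probabilities under $\mathbb P_z$ for fixed subspaces. The dimensions in (E2) are at least $m+\delta^2d/64$ and at most $m-\delta^2d/64$, respectively. So Lemma 8 gives the failure probability $e^{-c_0\delta^4d}$.

For (E1), first give $A$ its original law. Rotate $\mathbb R^m$ so that $k_0=\lceil\delta d\rceil$ rows of $\bar A$ vanish. The other rows of $A$ vanish on a $k_0$-dimensional subspace of $E$, which is independent of these $k_0$ rows. On that subspace $A$ is $\sigma/\sqrt d$ times a square standard Gaussian matrix. By (G2), $A|_E$ has $2j+2$ singular values below $\xi$, except with probability $ce^{-c_0j^2}$. By property (b), at most two of them are lost under $\mathbb P_z$. This proves the claim.

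*Almost null vectors.* Take $\theta$ so small that $\xi/s_1\le1/2$. Recall that $J^*=I-P-PM$. We construct a $j$-dimensional space of vectors $w$ with

$$J^*w\in\mathcal C\times\{0\},\qquad\|J^*w\|\le(4\xi/s_1)\|w\|. \tag{11}$$

In the first case of (10), (E1) gives a $j$-dimensional space of $x_0\in\mathcal F$ with $\|Ax_0\|\le\xi\|x_0\|$. Let $x_1\in\mathcal F\oplus\mathcal C$ be the least-norm solution of $Ax_1=Ax_0$. By (E2), $\|x_1\|\le(\xi/s_1)\|x_0\|$. Then $w=(x_0-x_1,0)$ satisfies $J^*w=(-(I-P)x_1,0)$, and (11) follows.

In the second case, (E1) gives a $j$-dimensional space of $y_0\in\mathbb R^m$ for which the component of $A^*y_0$ in $\mathcal R$ has norm at most $\xi\|y_0\|$. Let $y_1$ be the least-norm vector with $A^*(y_0-y_1)\perp\mathcal R\ominus\mathcal C$. By (E2), $\|y_1\|\le(\xi/s_1)\|y_0\|$. Then $w=(0,y_0-y_1)$ satisfies $J^*w=(PA^*(y_0-y_1),0)$, and (11) follows again.

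*Curvature squares the small singular values.* For such a $w$, let $h=J^{-1}w$, and let $h_{\mathcal C}$ be its component in $\mathcal C$. Then

$$\|w\|^2=\langle J^*w,h\rangle\le(4\xi/s_1)\|w\|\,\|h_{\mathcal C}\|,$$

$$a\|h_{\mathcal C}\|^2\le\langle Ph,(I-P)h\rangle=\langle Ph,Jh\rangle\le\|h\|\,\|w\|.$$

Hence $\|J^{-1}w\|\ge as_1^2\|w\|/(16\xi^2)$ on a space of dimension $j$. So $J$ has at least $\theta d$ singular values not exceeding $\Lambda^c\theta^2$, where $c$ does not depend on $\theta$. Choose $\theta$ with $\Lambda^c\theta\le\sigma/(15R)$. By Theorem 6(ii), this happens with probability at most $e^{-\theta d}$. □

**REMARK.** (i) The margin in Theorem 10 cannot simply be dropped. Take the standard form with $m=1$, $\bar A_1=I/(2\sqrt n)$, $\bar b=1/\sqrt n$, $\bar C=0$ and $\sigma=1/20$. With probability tending to one, both noise matrices have spectral norm at most $3\sigma/\sqrt n$ and $\sqrt n\,b$ is close to $1$. Then $X^*$ has a single nonzero eigenvalue, lying in $[1,3]$, and $\|S^*\|_2\le1/\sqrt n$ and $\|z^*\|\le4$. On the $(n-1)$-dimensional space $\mathcal R\ominus\mathcal F$ we have $I-P\preceq I/\sqrt n$. A vector $h$ in this space with $APh=0$ shows that $\kappa\ge\sqrt n$.

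(ii) In Theorem 11, a dimension-free $R$ follows from quantitative strict feasibility. Suppose that the perturbed problem has a feasible pair with $\|W_0\|,\|G(W_0)\|\le R_0$ and matrix blocks $X_0,S_0\succeq I/(R_0\sqrt n)$. From $X^*\bullet S_0+X_0\bullet S^*=X_0\bullet S_0$ we get $\|X^*\|_1+\|S^*\|_1\le R_0^3\sqrt n$. The original law of $A$ has property (a) with $R=1$. Apply Lemma 9 with $\mathcal U=\{0\}\times\mathbb R^m$, $\mathcal V=\{0\}$ and $(w,v)=(W^*,D^*)/\|z^*\|$. Since $\|MW^*-D^*\|=\|q\|\le2R_0$, (8) forces $\|z^*\|\le cR_0^3/(\sigma\delta^2)^2$.

## 5. The algorithm and its complexity analysis

We now take the inequality form. For $\lambda\ge0$ and $T=(W,\mu)$ define

$$H(T)=\big(\phi(W,\,G(W)+\lambda\mu W,\,\mu),\ \mu\big).$$

STEP 0. Choose $\alpha_0,\alpha_1,\alpha_2\in(0,1)$ and $\varepsilon\in(0,1/2)$. Choose $T^0=(W^0,\mu_0)$ with $\mu_0>0$, and $\beta\ge3$ with $\|H(T^0)\|\le\beta\mu_0$. Set $j=0$.

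STEP 1. If $\|H(T^j)\|\le\varepsilon$, stop.

STEP 2 (Predictor step). Solve $\nabla H(T^j)(\Delta W,\Delta\mu)=-H(T^j)$ and put $W^+=W^j+\Delta W$. If $H(W^+,0)=0$, stop. Otherwise let $l$ be the largest integer such that

$$\|H(W^+,\alpha_1^i\mu_j)\|\le\beta\alpha_1^i\mu_j\qquad\text{for }0\le i\le l.$$

Put $\widehat T=(W^+,\alpha_1^l\mu_j)$ if $l\ge1$, and $\widehat T=T^j$ otherwise.

STEP 3 (Corrector step). Solve $\nabla H(\widehat T)\Delta T=-H(\widehat T)+(0,\|H(\widehat T)\|/\beta)$. Let $t$ be the largest of $1,\alpha_2,\alpha_2^2,\dots$ with

$$\|H(\widehat T+t\Delta T)\|\le\big(1-\alpha_0(1-1/\beta)t\big)\|H(\widehat T)\|.$$

Put $T^{j+1}=\widehat T+t\Delta T$, increase $j$ by one, and return to Step 1.

**REMARK.** For $\lambda=0$ this is the algorithm of [26] with the variable $D=G(W)$ eliminated. The term $\lambda\mu W$ is the usual Tikhonov regularization [20]. As in [26, Lemma 7], the identity $\beta\mu_{j+1}=(1-t)\beta\widehat\mu+t\|H(\widehat T)\|$ shows that $\mu$ stays positive and never increases, and that all iterates satisfy

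$$\mu\le\|H(W,\mu)\|\le\beta\mu. \tag{12}$$

The identity in part (ii) of the next lemma underlies the invertibility proofs in [12, 17]. We need it in quantitative form.

**LEMMA 12.** *Let $Y=(W^2+D^2+2\mu^2I)^{1/2}$ and $E=\phi(W,D,\mu)$.*

(i) *Where $Y\succ0$, we have $\|\nabla\phi\|\le c\sqrt d$ and $\|\nabla^2\phi\|\le cd/\lambda_{\min}(Y)$.*

(ii) *If $\mu>0$, then $W'=W-E$ and $D'=D-E$ are positive definite, and*

$$W'D'+D'W'=E^2+2\mu^2I,\qquad\|W-\Pi(W-D)\|\le2\|E\|+\sqrt d\,\mu.$$

(iii) *If $\mu>0$ and $\langle U,V\rangle\ge0$, then $\|U\|\le4\mu^{-2}\|Y\|_2^2\,\|\nabla\phi\,(U,V,0)\|$.*

PROOF. (i) Write $Y^2=BB^T$ with $B=[W,D,\sqrt2\mu I]=YO$, where $O$ has orthonormal rows. Along a straight line,

$$L_Y[\dot Y]=\dot BO^TY+YO\dot B^T,\qquad L_Y[\ddot Y]=2\dot B\dot B^T-2\dot Y^2.$$

In an eigenbasis of $Y$ these give

$$\|\dot Y\|\le2\|\dot B\|,\qquad\|\ddot Y\|\le5\|\dot B\|^2/\lambda_{\min}(Y). \tag{13}$$

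(ii) The square root is operator monotone, so $W'=Y-D\succ0$ and $D'=Y-W\succ0$. The identity follows by expansion. For $z=W-D=W'-D'$ we have $\Pi z-W'=\Pi(-z)-D'$. Hence

$$\|\Pi z-W'\|^2=\langle\Pi z-W',\Pi(-z)-D'\rangle\le\langle W',D'\rangle\le\|E\|^2/2+d\mu^2.$$

(iii) Put $e=\nabla\phi\,(U,V,0)$ and $Q=L_{W'}^{-1}[U]$. Then $L_{D'}[U]+L_{W'}[V]=L_Y[e]$. By (ii),

$$\langle L_{D'}[Q],L_{W'}[Q]\rangle=\operatorname{tr}Q(W'D'+D'W')Q+2\operatorname{tr}W'QD'Q\ge2\mu^2\|Q\|^2.$$

Taking the inner product of the equation with $Q$ gives $\|Q\|\le\mu^{-2}\|Y\|_2\|e\|$. Finally, $\|U\|\le4\|Y\|_2\|Q\|$. □

**LEMMA 13.** *In either form, let $\|A\|\le1$, let $z^*$ be a regular solution, and put $\kappa_1=\max\{\kappa,1\}$. Then*

$$\min\{\|z-z^*\|,\ \gamma/(20\kappa_1)\}\le2\kappa_1\|F(z)\|\quad\text{for all }z\in\mathcal E.$$

PROOF. On the conic blocks, $\Pi z=(z+|z|)/2$. By (13) with $B=z$, the map $\nabla F$ is $(10/\gamma)$-Lipschitz within distance $\gamma/2$ of $z^*$. So $\|\nabla F(z)-\nabla F(z^*)\|\le1/(2\kappa_1)$ within distance $\gamma/(20\kappa_1)$, and Lemma 1(ii) applies with $K=2\kappa_1$. □

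**THEOREM 14.** *In Model I, for the inequality form, let $0<p<1$. With probability at least $1-p$ the following holds. Suppose that there is a solution with $\|z^*\|\le R$, and that either*

(A) *$\lambda=0$, and some $\widetilde W$ satisfies $\widetilde W\succeq2\beta\mu_0I$, $G(\widetilde W)\succeq2\beta\mu_0I$ and $\|\widetilde W\|,\|G(\widetilde W)\|\le R$; or*

(B) *$\lambda=1/R$, with any start allowed by Step 0.*

*Then the algorithm stops within*

$$\Theta^c+\log_2\log_2(1/\varepsilon)$$

*iterations, where $\Theta=dR\beta(\mu_0+1/\mu_0)/(\sigma p)$ and $c$ depends only on $\alpha_0,\alpha_1,\alpha_2$.*

Condition (A) is the hypothesis of [26, Lemma 6], with a bound on $\widetilde W$ added.

PROOF. In this proof $c$ may depend on the $\alpha_i$. By Theorem 6(i) and (iii), we may assume that $\kappa$ and $1/\gamma$ are at most $\Theta^c$. Also $\|q\|\le2R$. The rest is deterministic.

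*Bounded iterates.* Let $(W,\mu)$ satisfy (12) with $\mu\le\mu_0$. Put $D=G(W)+\lambda\mu W$ and use the notation of Lemma 12, so that $\|E\|\le\beta\mu$.

In case (A), put $\widetilde D=G(\widetilde W)$. The relation $\langle W-\widetilde W,D-\widetilde D\rangle=0$ becomes

$$\langle W',\widetilde D-E\rangle+\langle\widetilde W-E,D'\rangle=\langle W',D'\rangle+\langle\widetilde W-E,\widetilde D-E\rangle.$$

The left side is at least $\beta\mu_0\operatorname{tr}(W'+D')$, and the right side is at most $\Theta^c$.

In case (B), we use $\langle W'-W^*,D'-D^*\rangle\le\langle W',D'\rangle$ to obtain

$$\lambda\mu\langle W-W^*,W\rangle=\langle W-W^*,D-D^*\rangle\le d\mu^2+\beta\mu\big(2\|W-W^*\|+\lambda\mu\|W\|\big).$$

Dividing by $\lambda\mu$ gives a quadratic inequality for $\|W\|$. In both cases $\|W\|+\|D\|\le\Theta^c$.

*Global phase.* By Lemma 12(i) and (iii), both Newton systems are uniquely solvable, and the corrector satisfies $\|\Delta T\|\le\Theta^c/\widehat\mu$. For $t\le\widehat\mu/\Theta^c$ the trial points have norm at most $\Theta^c$ and smoothing parameter at least $\widehat\mu/2$. So Lemma 12(i) gives

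$$\|H(\widehat T+t\Delta T)\|\le\big(1-(1-1/\beta)t\big)\|H(\widehat T)\|+\Theta^ct^2/\widehat\mu^{\,3}.$$

As $\|H(\widehat T)\|\ge\widehat\mu$, the accepted step is at least $\widehat\mu^{\,4}/\Theta^c$.

Fix $\mu_*\le1$, and consider $\Theta^c/\mu_*^4$ consecutive iterations with $\mu\ge\mu_*$. Either a predictor step is accepted, or $\|H\|$ falls by a factor $\alpha_1/\beta$. By (12), $\mu$ falls by a factor $\alpha_1$ in both cases. Hence, for $\mu_*$ any fixed negative power of $\Theta$, we have $\mu_j\le\mu_*$ after $\Theta^c$ iterations.

*Local phase.* For an iterate $(W,\mu)$ and $z=W-D$,

$$F(z)=(M-I)(\Pi z-W)-\lambda\mu W.$$

Thus $\|F(z)\|\le\Theta^c\mu$ by Lemma 12(ii). For small enough $\mu_*$, Lemma 13 now gives $\|W-W^*\|\le\Theta^c\mu$.

At $(W^*,0)$ we have $Y=|z^*|\succeq\gamma I$, so $\|\nabla^2H\|\le\Theta^c$ on a ball of radius $\Theta^{-c}$. The first block of $\nabla H(W^*,0)$ is

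$$(U,\tau)\mapsto(I-P+PM)U+\tau\lambda W^*.$$

By (3), $\|\nabla H^{-1}\|\le\Theta^c$ on a smaller ball of the same kind. The usual estimate for Newton's method gives $\|W^+-W^*\|\le\Theta^c\mu_j^2$.

Since $\lambda\|W^*\|\le1$, Taylor's theorem shows that

$$\|H(W^+,\mu')\|\le2\mu'+\Theta^c\mu_j^2\qquad(0<\mu'\le\mu_j).$$

This is at most $\beta\mu'$ whenever $\mu'\ge\Theta^c\mu_j^2$. Step 2 therefore gives $\mu_{j+1}\le\Theta^c\mu_j^2$ once $\mu_j\le\mu_*$. Together with (12), this proves the bound. □

Finally, the error bounds control the Douglas–Rachford iteration

$$z^0=0,\qquad z^{j+1}=z^j-\Phi(z^j), \tag{14}$$

which underlies the alternating direction method of multipliers [16]. We count a spectral decomposition as $O(n^3)$ operations.

**THEOREM 15.** *In either form, suppose that there is a solution with $\|z^*\|\le R$, and let $0<\varepsilon<1/2$. Iteration (14), with $(I+M)^{-1}$ applied through a truncated series, reaches $\|z^j-z^*\|\le\varepsilon$ within the following numbers of operations.*

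(i) *In Model I, outside an event of probability $p$, at most $(Rd/(\sigma p))^c\log(R/\varepsilon)$.*

(ii) *Under the hypotheses of Theorem 10, including the margin, or those of Theorem 11, and outside their exceptional events, at most $\Lambda^c\,mn^2\log(R/\varepsilon)$.*

PROOF. In each case $\|A\|\le1$ and $\min\{\|z-z^*\|,R\}\le K\|F(z)\|$ for all $z$. In (i), $K=(Rd/(\sigma p))^c$ by Theorem 6 and Lemma 13. In (ii), $K=\Lambda^c$.

For $\|z-z^*\|\le R$, inequality (2) and $\|\Phi(z)\|\ge\|F(z)\|/2$ give

$$\|z-\Phi(z)-z^*\|^2\le\|z-z^*\|^2-\|\Phi(z)\|^2\le\Big(1-\frac1{4K^2}\Big)\|z-z^*\|^2.$$

We have $(I+M)^{-1}=\frac12\sum_{i\ge0}((I-M)/2)^i$, with $\|(I-M)/2\|\le2^{-1/2}$. So $O(\log K)$ terms evaluate $\Phi(z)$ with relative error at most $1/(16K^2)$. Since $\|\Phi(z)\|\le\|z-z^*\|$, each inexact step reduces the distance to $z^*$ by the factor $1-1/(16K^2)$.

A step costs $O(mn^2\log K+n^3)$ operations. In (ii) we have $m\ge\delta d\ge\delta n^2/2$, and the bounds follow. □
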